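\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ht}{\mathsf{H}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sparse Regression in Principal Components Space under Infinite-Variance Errors: A Threshold at Four-Thirds of a Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

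\begin{document}
\maketitle

\begin{abstract}
We study prediction of a signal that is approximately $s$-sparse in an incoherent principal-components basis, from $n$ responses with heavy-tailed errors. The rank-based estimator of \citet{FWZ} requires no moments, but it can miss an arbitrarily strong signal once $s$ exceeds about $\sqrt n$. We construct a polynomial-time estimator that works up to nearly linear sparsity and uses no knowledge of the error law. For errors with tail index $\alpha$, its prediction error is, up to logarithmic factors, at most the approximation error plus
\[
\frac sn\Big(1+\frac{s}{\sqrt n}\Big)^{(2/\alpha-3/2)_+}.
\]
Thus $4/3$ moments suffice for the Gaussian rate. For every $\alpha<4/3$ we prove a lower bound with the same exponent against low-degree procedures, although the Gaussian rate remains attainable with unlimited computation. The main tool is a spectral method that separates large residuals caused by the signal from those caused by the errors.
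\end{abstract}

\noindent\textbf{Keywords:} principal components regression; infinite variance; robust sparse regression; statistical--computational gap.

\section{Introduction}

Regression on principal components has the advantage of an orthonormal design. Under light-tailed errors, thresholding the transformed response estimates an $s$-sparse combination of $m$ orthonormal columns at the rate $s\log m/n$, whatever the value of $s$ \citep{DJ}. \citet{LangZou} and \citet{SilinFan} developed this approach in principal-components space. \citet{SongZou} showed that it tolerates measurement error in the predictors, at a price that decreases with their number.

Infinite variance removes this advantage, because the change of basis spreads the largest errors over all coordinates. The usual remedy is a robust convex loss. The rate of adaptive Huber regression deteriorates below two moments \citep{SZF}. Bounds without moments are available for the rank lasso \citep{Wang} and the Huber lasso \citep{dOrsi}, under further conditions on the sparsity or the design. The latter paper assumes that the design is well spread, meaning that no nearly sparse combination of columns concentrates on about $s\log m$ rows. Entries of size $O(n^{-1/2})$ guarantee this only for $s\lesssim\sqrt{n/\log m}$. In the setting of dense regression, \citet{ChenDOrsi} asked whether the need for spreadness is statistical or computational. The same square-root barrier is familiar in signal recovery, where it has been passed by making the signal random \citep{Li,Pope}; see \citet{ChenDe} for fixed Fourier-sparse signals with random outliers.

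\citet{FWZ} recently brought rank regression into the empirical principal-components basis. They assume a centered basis with entries of size $O(n^{-1/2})$ and impose no moment condition. Their assumptions contain no explicit limit on sparsity. However, each of the $s$ active coefficients must be at least of order $\sqrt{s\log m/n}$, while the sum of their squares stays bounded. This forces $s\lesssim\sqrt{n/\log m}$. We show in Section~\ref{sec:barrier} that their estimator does fail beyond this range.

This paper asks what can be achieved in the remaining range $\sqrt n\lesssim s\ll n$, under the same assumption on the basis. We give a polynomial-time estimator and an oracle inequality valid for every error law. The role of the variance is played by a truncated weak $L^{4/3}$ norm. For errors with $4/3$ moments, we obtain the Gaussian rate, up to logarithms, for all $s\le n/\mathrm{polylog}(n)$. For Cauchy errors and $s\ge\sqrt n$, the rate is $s^{3/2}n^{-5/4}$, which extends consistency from sparsity $n^{1/2}$ to sparsity $n^{5/6}$. We then prove that the exponent is sharp for low-degree procedures at every tail index below $4/3$. That lower bound is unconditional for the stated class. Its extension to all polynomial-time algorithms is a conjecture, and we do not prove it.

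Several ideas come from earlier work. Choosing weights subject to a convex certificate is standard in robust estimation \citep{DKK}. Reweighted Gram matrices were used to find a sparse vector in a random subspace by \citet{HSSS} and \citet{MaoWein}. Their weights are leverages. Ours are products of two independent noisy coefficient estimates, and this choice produces the exponent $4/3$. For the most extreme residuals we use a sum-of-squares certificate. \citet{DHPT} obtained certificates at the corresponding threshold for Gaussian subspaces, and we prove the version needed here, for rows sampled from a fixed basis. In a different regression model, \citet{ComptonSchramm} also find efficient estimators that outperform convex M-estimation.

Section~\ref{sec:method} describes the model and the estimator. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:discussion} discusses their limitations. The proofs are in the appendices.

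\section{Methodology}\label{sec:method}

\subsection{The model in the empirical principal-components basis}

We observe $y=y^*+\varepsilon\in\R^n$ and $Z=X+W$. Here $y^*$ and $X$ are fixed, and $W$ is a possibly zero matrix of measurement errors. Let $U\in\R^{n\times m}$ contain orthonormal left singular vectors of $Z$. We condition on $W$ throughout, so $U$ is fixed. Its rows are $u_i^\top$, and $U_I$ is the submatrix with rows in $I$.

Let $\Ht_t$ keep the $t$ entries of a vector that are largest in absolute value. For a chosen sparsity level $s$, write
\[
y^*=U\gamma+b,\qquad \gamma=\Ht_s(U^\top y^*).
\]
Thus $\|b\|$ is the error of the best $s$-term approximation. Unmarked norms are Euclidean or spectral, and $\circ$ is the entrywise product. The function $\psi_h(x)=\max\{-h,\min(x,h)\}$ acts entrywise. For a vector $g$ and a matrix $Y$, put
\[
\|g\|_{[t]}=\|\Ht_tg\|,\qquad
\|Y\|_{[t]}=\max\{\|Yw\|:\|w\|\le1,\ \|w\|_0\le t\}.
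\]
Let $K\ge\sqrt n\max_{i,l}|U_{il}|$, so that $K\ge1$, and suppose $\|y^*\|\le n^A$. The procedure uses the constants
\begin{equation}\label{eq:par}
L=K\log n,\qquad \beta=L^{-3},\qquad \pi=L^{-11},\qquad \eta=\pi^{14},\qquad t=\lceil sL^6\rceil .
\end{equation}
We have not tried to optimize these exponents.

\subsection{The square-root barrier for the rank lasso}\label{sec:barrier}

The pilot estimator of \citet{FWZ} minimizes
\[
\frac1{n(n-1)}\sum_{i\ne j}\big|y_i-y_j-\sqrt n\,(u_i-u_j)^\top\theta\big|+\lambda_0\|\theta\|_1 .
\]
The level $\lambda_0\asymp\sqrt{\log m/n}$ is $c>1$ times the $(1-\alpha_0)$-quantile of the sup norm of the pure-noise score.

Let $U$ be the Walsh basis without its constant column, and let the errors be continuous. Take a subgroup $E$ of $n/(s+1)$ rows and put $y^*=a\{\1_E-\1/(s+1)\}$. This comb is $s$-sparse in $U$, as in \citet{DonohoStark}. It changes the sign of $y_i-y_j$ for at most $2|E|(n-1)$ ordered pairs. It therefore changes each coordinate of the score at $\theta=0$ by at most $8/(s+1)$.

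If $s\gg\sqrt{n/\log m}$, this change is smaller than $(1-1/c)\lambda_0$. With probability at least $1-\alpha_0$, zero is then the unique minimizer, however large $a$ is. A SCAD or MCP second stage with penalty level at least $\lambda_0$ also returns zero. The signal has been mistaken for a set of outliers.

\subsection{Stage 1: candidate directions}

The estimator proceeds in rounds. A round starts from a current estimate $x\in\R^m$, a radius $\Delta$, and the set $F$ of rows whose responses have not been used. Put $r=y-Ux$. Assign each row of $F$ independently to at most one of four batches $I_0,\dots,I_3$, with probability $\pi$ for each batch.

Let $h$ and $\tau$ range over the powers of two in $[1,n^{A+2}]$. For each pair, compute
\[
a^{(k)}=U_{I_k}^\top(\psi_{8h}-\psi_{4h})(r_{I_k})\quad(k=0,1,2),
\]
\[
G=\{l:|a^{(0)}_l|>L^2\tau\},\qquad T=\{i\in I_3:|r_i|>2h\}.
\]
Let $Y$ be $U_T$ with the columns in $G$ set to zero, and define
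\begin{equation}\label{eq:M}
M=Y\diag(a^{(1)}\circ a^{(2)})Y^\top+\lambda I,\qquad \lambda=\sqrt\eta\,\Delta^2/s .
\end{equation}

The following heuristic explains this matrix. Suppose a fraction $\rho$ of the errors has size about $h$, and the unexplained signal lives on a few rows where it has the same size. Each entry of $a^{(k)}$ has variance about $\rho h^2$. Thresholding these entries requires $\Delta^2/s\gg\rho h^2$, and bounding $\rho h^2$ at all scales takes two moments. In \eqref{eq:M}, compression to the rows in $T$ reduces the noise by a further factor $\sqrt\rho$. It does not reduce the signal, which lives on those rows. The requirement becomes $\Delta^2/s\gg\rho^{3/2}h^2$, and bounding $\rho^{3/2}h^2$ takes only $4/3$ moments.

For the rarest residuals we use degree-six pseudo-expectations \citep{Barak}. Let $\mathcal L$ be the set of linear functionals $\pE$ on polynomials of degree at most six in $(w,z)\in\R^{2m}$ with the following properties: $\pE1=1$; $\pE p^2\ge0$ when $\deg p\le3$; and $\pE(pf)=0$ when $\deg(pf)\le6$ and $f$ is one of
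\begin{equation}\label{eq:axioms}
z_l^2-z_l,\qquad z_lw_l-w_l,\qquad \textstyle\sum_lz_l-s,\qquad \|w\|^2-1 .
\end{equation}
The set $\mathcal L$ is compact. For nonnegative row weights $\omega$, put
\[
N(\omega)=\max_{\pE\in\mathcal L}\ \pE\sum_i\omega_i(u_i^\top w)^2 .
\]
This function is convex and nondecreasing. Point evaluations show that
\begin{equation}\label{eq:sound}
\|\diag(\omega)^{1/2}U\|_{[s]}^2\le N(\omega).
\end{equation}

A weight $\omega_i$ records how much of row $i$ is discarded. We use two sets of admissible weights:
\[
\Omega_1=\{\omega\in[0,1]^T:M^{1/2}\diag(\omega)M^{1/2}\preceq4\lambda I\},\qquad
\Omega_2=\{\omega\in[0,1]^T:N(\omega)\le\pi^3\}.
\]
The first is used only when $M\succeq0$. For either set, define
\begin{equation}\label{eq:trim}
\widehat\omega\in\argmin_{\omega\in\Omega}\sum_{i\in T}(1-\omega_i)r_i^2,\qquad
g(\Omega)=\sum_{i\in T}(1-\widehat\omega_i)r_iu_i .
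\end{equation}
The candidate directions are the unit vectors $\Ht_tg/\|\Ht_tg\|$, over all $(h,\tau)$ and all nonzero
\[
g\in\big\{U_{I_0}^\top\psi_{4h}(r_{I_0}),\quad a^{(0)}\circ\1_G,\quad g(\Omega_1),\quad g(\Omega_2)\big\}.
\]

\subsection{Stage 2: validation and update}

Draw a fifth batch $I_4$ by taking each remaining unused row independently with probability $\pi$. For a candidate $d$, let $v=Ud$, let $\bar v$ be its average over $I_4$, and compute
\[
\widehat c(d)=\pi^{-1}\sum_{i\in I_4}(v_i-\bar v)\,\psi_H(r_i),\qquad H=\pi^2\Delta .
\]

Rounds are grouped into epochs. An epoch has a radius $\Delta$ and an $s$-sparse center $x_0$, and it starts at $x=x_0$. In each of $\lceil4/\beta^2\rceil$ rounds, if some candidate has $\widehat c(d)\ge3\beta\Delta/4$, we replace $x$ by the projection of $x+\beta\Delta d/2$ onto
\[
\mathcal B=\{x':\|x'-x_0\|\le\Delta,\ \|x'-x_0\|_1\le\sqrt{2s}\,\Delta\}.
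\]
Otherwise $x$ is unchanged. The next epoch has center $\Ht_sx$ and radius $\Delta/2$. We begin with $x_0=0$ and $\Delta=n^A$, and stop when $\Delta<1$. The last center is $\widehat\gamma$, and $\widehat y=U\widehat\gamma$.

Every optimization step is a convex program over a bounded set, with a semidefinite program of polynomial size as separation oracle. The ellipsoid method solves these programs to any inverse-polynomial accuracy in polynomial time \citep{GLS}. Such accuracy suffices: the proof tolerates a factor two in the constraints defining $\Omega_1,\Omega_2$ and an additive error $\pi\Delta^2$ in \eqref{eq:trim}, and the identities in Appendix~\ref{app:sos} have polynomially bounded coefficients. Residuals may be clipped at $n^{A+3}$ without affecting the analysis.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Centered incoherent basis]\label{as:U}
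We have $U^\top U=I_m$, $U^\top\1=0$ and $\max_{i,l}|U_{il}|\le K/\sqrt n$. The number $K$ may grow with $n$.
\end{assumption}

\begin{assumption}[Response errors]\label{as:err}
The errors are i.i.d.\ and independent of $W$. Their law is otherwise arbitrary and may depend on $n$.
\end{assumption}

\begin{assumption}[Signal size and sparsity level]\label{as:sig}
We have $\|y^*\|\le n^A$ for a known constant $A\ge1$, and $1\le s\le\min(m,\eta^3n)$.
\end{assumption}

Here $\eta^3=L^{-462}$, so $s$ may be as large as $n/\mathrm{polylog}(n)$ when $K$ is polylogarithmic. No minimum signal strength is required.

Let $Q(\rho)=\inf\{x\ge0:\Pbb(|\varepsilon_1|>x)\le\rho\}$. Define the effective variance
\begin{equation}\label{eq:V}
V=\max\Big\{1,\ \sup_{\rho_*\le\rho\le1}\rho^{3/2}Q(\rho)^2\Big\},\qquad
\rho_*=\eta\min\Big(1,\frac{\sqrt n}{s}\Big).
\end{equation}
The supremum is the squared weak $L^{4/3}$ norm of $\varepsilon_1$, with tail probabilities below $\rho_*$ ignored. The floor of one only fixes the unit of measurement.

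\subsection{Main results}

\begin{theorem}[Polynomial-time prediction bound]\label{thm:main}
Under Assumptions~\ref{as:U}--\ref{as:sig}, for $n\ge n_0(A)$, the estimator of Section~\ref{sec:method} satisfies
\[
\frac1n\|\widehat y-y^*\|^2\le36\,(K\log n)^{462}\Big(\frac{sV}{n}+\frac{\|b\|^2}{n}\Big)
\]
with probability at least $1-1/n$.
\end{theorem}

If $\Pbb(|\varepsilon_1|>x)\le C_\varepsilon x^{-\alpha}$ for all $x>0$, then $Q(\rho)\le(C_\varepsilon/\rho)^{1/\alpha}$. Substitution in \eqref{eq:V} gives the following rates.

\begin{corollary}[Polynomial tails]\label{cor:rate}
Under this tail bound and the conditions of Theorem~\ref{thm:main}, with probability at least $1-1/n$,
\[
\frac1n\|\widehat y-y^*\|^2\le C(K\log n)^{C}\Big\{\frac sn\Big(1+\frac s{\sqrt n}\Big)^{(2/\alpha-3/2)_+}+\frac{\|b\|^2}n\Big\},
\]
where $C$ depends only on $\alpha$ and $C_\varepsilon$. In particular, the first term is $s/n$ whenever $\E|\varepsilon_1|^{4/3}$ is bounded.
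\end{corollary}

Measurement error enters through $b$. For a set $S$ of at most $s$ components, let $P_S$ and $\widehat P_S$ be the corresponding projections for $X$ and $Z$. Then
\[
\|b\|\le\|(I-\widehat P_S)y^*\|\le\|(I-P_S)y^*\|+\|\widehat P_S-P_S\|\,\|y^*\| .
\]
These are the weak-sparsity and eigengap terms bounded by \citet{FWZ}. Their blessing of dimensionality therefore carries over, up to the logarithmic factor.

The next result is a benchmark. It shows that the loss below $4/3$ moments is not statistical.

\begin{proposition}[Unlimited computation]\label{prop:bench}
Let Assumptions~\ref{as:U} and \ref{as:err} hold and $\|y^*\|\le n^A$. There are absolute constants $c,C>0$ with the following property. If $s\le cn/(K^2\log^4n)$, $h\ge1$ and $\Pbb(|\varepsilon_1|>h)\le c$, then some estimator satisfies $\|\widehat y-y^*\|^2\le C(h^2s\log n+\|b\|^2)$ with probability at least $1-1/n$.
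\end{proposition}

For a fixed error law with finite Fisher information, the van Trees inequality gives a lower bound of order $s/n$ even when the support is known. For such laws, Corollary~\ref{cor:rate} is thus minimax up to logarithms when $\alpha\ge4/3$ or $s\le\sqrt n$.

In the remaining case we use the low-degree framework \citep{KWB}. A statistic $F(U,y)$ has \emph{degree at most $D$} if, for every $y$, it is a polynomial of degree at most $D$ in the entries of $U$. Its dependence on $y$ is unrestricted, so ranks and truncations of the responses are allowed.

\begin{theorem}[Matching low-degree lower bound]\label{thm:lower}
Fix $\alpha\in(0,4/3)$, $\epsilon>0$ and an error density $f(x)\asymp(1+|x|)^{-1-\alpha}$. Let $m=n-1$ and $n^{1/2+3\epsilon}\le s\le m$, and put
\[
\mathcal E=n^{-6\epsilon/\alpha}\,s\Big(\frac s{\sqrt n}\Big)^{2/\alpha-3/2},\qquad D=\lfloor n^{\epsilon/3}\rfloor .
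\]
There are laws $\Pbb_0,\Pbb_1$ for $(U,y^*)$, with errors drawn independently from $f$, such that the following hold for large $n$.
\begin{enumerate}
\item[(i)] Under both laws, Assumption~\ref{as:U} holds with $K=C\sqrt{\log n}$ with probability at least $1-1/n$.
\item[(ii)] Under $\Pbb_0$, $y^*=0$. Under $\Pbb_1$, $\mathcal E\le\|y^*\|^2\le n^{1+1/\alpha}$ and $\|b\|^2\le n^{-1/2}\|y^*\|^2$.
\item[(iii)] Every $F\in L^2(\Pbb_0)$ of degree at most $D$ satisfies
\[
|\E_1F-\E_0F|\le Cn^{-\epsilon/6}(\Var_0F)^{1/2}.
\]
\item[(iv)] Every estimator whose entries have degree at most $D/2$ satisfies
\[
\big(\E_0\|\widehat y-y^*\|^4\big)^{1/2}+\E_1\|\widehat y-y^*\|^2\ge\mathcal E/3 .
\]
\end{enumerate}
\end{theorem}

Since $\epsilon$ is arbitrary, $\mathcal E/n$ matches the exponent in Corollary~\ref{cor:rate}. Moreover, any estimator with squared error below $\mathcal E/4$ distinguishes $\Pbb_0$ from $\Pbb_1$ through $\|\widehat y\|$. An efficient estimator improving that exponent would therefore solve a testing problem on which all statistics of degree $n^{\epsilon/3}$ fail.

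\section{Discussion}\label{sec:discussion}

For sparse regression in an incoherent orthonormal basis, our bounds identify two thresholds. Below sparsity $\sqrt n$, the tail index affects only logarithmic factors. Above it, the Gaussian rate is attainable in polynomial time when $\alpha\ge4/3$. For heavier tails, our estimator pays the factor $(s/\sqrt n)^{2/\alpha-3/2}$, and low-degree procedures cannot avoid it.

These results concern polynomial orders. The logarithmic powers are large and the semidefinite programs are expensive, so the estimator is not a practical proposal in its present form. The lower bound concerns the worst basis, and particular bases may be easier. Low-degree predictions also have known exceptions \citep{Zadik,Buhai}. Our hard instance uses continuous coefficients to avoid the integer relations exploited by lattice algorithms, but a reduction from a standard hardness assumption remains open.

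\appendix

\section{Auxiliary lemmas}

An event is \emph{typical} if its probability, conditional where indicated, is at least $1-n^{-3}$. Constants $c,C>0$ may change from line to line. They are absolute in Appendices A and B, and may depend on $A$ in Appendix C. We write $D_i=\diag(u_i)$. Since $U^\top U=I$, every $m\times m$ matrix $E$ satisfies
\begin{equation}\label{eq:pinch}
\sum_{i=1}^nD_iED_i=\diag(E_{11},\dots,E_{mm}).
\end{equation}

\begin{lemma}[Standard inequalities]\label{lem:std}
In (a) and (b), the $S_i$ are independent matrices with dimensions at most $n^2$ and $\|S_i\|\le B$. Each of (a)--(c) holds with probability at least $1-n^{-12}$.
\begin{enumerate}
\item[(a)] If $\E S_i=0$ and both $\|\sum\E S_iS_i^\top\|$ and $\|\sum\E S_i^\top S_i\|$ are at most $\sigma^2$, then $\|\sum S_i\|\le C(\sigma\sqrt{\log n}+B\log n)$.
\item[(b)] If $S_i\succeq0$, then $\|\sum S_i\|\le C(\|\sum\E S_i\|+B\log n)$.
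\item[(c)] If the $\chi_i$ are independent indicators and $\Xi=\sup_{a\in\mathcal A}\sum\chi_ia_i$ with $\mathcal A\subset[0,B]^n$, then $\Xi\le2\E\Xi+CB\log n$.
\item[(d)] Let the $\xi_i$ be independent, bounded and centered, and let $\xi'$ be an independent copy of $\xi$. For vectors $p_{ij}$ in a finite-dimensional space and a convex function $\Phi$,
\[
\E\Phi\Big(\sum_{i\ne j}\xi_i\xi_jp_{ij}\Big)\le\E\Phi\Big(4\sum_{i,j}\xi_i\xi_j'p_{ij}\Big).
\]
\item[(e)] Let $Y$ have dimensions at most $n$ and entries bounded by $B$. For independent random signs,
\[
\E\sup_{\|w\|\le1,\ \|w\|_0\le t}\Big|\sum_i\pm(Yw)_i^2\Big|\le CB\sqrt t\,(\log n)^2\|Y\|_{[t]} .
\]
\end{enumerate}
\end{lemma}

Parts (a) and (b) are the matrix Bernstein and Chernoff inequalities \citep{Tropp}. Part (c) is the inequality for self-bounding functions \citep[Chapter 6]{BLM}. Part (d) is decoupling \citep[Chapter 8]{FR}. Part (e) is the main lemma of \citet{RV}.

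\begin{lemma}[Sampled rows]\label{lem:rows}
Let $t\ge1$. If $I$ contains each row independently with probability at most $p$, then typically
\[
\|U_I\|_{[t]}^2\le C\big(p+K^2t\log^4n/n\big).
\]
Moreover, every matrix $Y$ and vector $w$ satisfy
\begin{equation}\label{eq:shell}
\|Yw\|\le\|Y\|_{[t]}\big(\|w\|+\|w\|_1/\sqrt t\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $E=\E\|U_I\|_{[t]}^2$. Symmetrization and Lemma~\ref{lem:std}(e) give $E\le p+CK\sqrt{t/n}\,(\log n)^2\sqrt E$. Solve for $E$ and apply Lemma~\ref{lem:std}(c) with $B=K^2t/n$.

For \eqref{eq:shell}, split $w$ into blocks of size $t$ in decreasing order of magnitude. The Euclidean norm of each block after the first is at most $t^{-1/2}$ times the $\ell_1$ norm of the preceding block.
\end{proof}

\section{A certificate for the rarest errors}\label{app:sos}

\begin{proposition}\label{prop:sos}
Let $\ell_n=K^2\log n/n$ and $\sqrt{\ell_n}\le\rho\le1$. If $R$ contains each row independently with probability at most $\rho$, then typically
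\[
N(\1_R)\le C\big\{\rho+(s\rho\sqrt{\ell_n})^{1/2}\big\}.
\]
\end{proposition}

By monotonicity we may take the inclusion probability to equal $\rho$. Let the $\xi_i$ be independent, equal to $\pm1$ with probability $\rho/2$ each, and zero otherwise. Put
\[
B=\sum_i\xi_iu_iu_i^\top,\qquad P=\sum_i\xi_i^2u_iu_i^\top .
\]
Since $UU^\top\preceq I$, we have $B^2\preceq P\preceq I$. Primes and subscripts on $B$ and $P$ denote independent copies.

\begin{lemma}[A four-cycle bound]\label{lem:cycle}
Define an $m^2\times m^2$ matrix by
\[
\mathcal M_{(a,c),(b,d)}=(B_1)_{ab}(B_2)_{bc}(B_3)_{cd}(B_4)_{da}.
\]
Then $\E\|P\circ P'\|\le C\rho^2$ and $\E\|\mathcal M\|\le C\rho^2\ell_n$.
\end{lemma}

\begin{proof}
Both norms are always at most $n^2$, and $\rho^2\ell_n\ge n^{-2}$. It is therefore enough to prove the bounds with probability $1-Cn^{-10}$.

The scalar cases of Lemma~\ref{lem:std}(a) and (b) give
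\[
\max_aP_{aa}\le C\rho,\qquad \max_{a,b}|B_{ab}|\le C\sqrt{\rho\ell_n}.
\]
By \eqref{eq:pinch}, the matrix $P\circ P'=\sum_i\xi_i'^2D_iPD_i$ has conditional mean $\rho\diag(P_{aa})$ given $P$. Its summands have norm at most $K^2/n$. Hence $\|P\circ P'\|\le C(\rho^2+\ell_n)\le C\rho^2$.

Next let $E$ be a fixed matrix whose rows $x$ and columns $x'$ carry labels $\mathsf r(x),\mathsf c(x')\in\{1,\dots,m\}$. Let $\|E\|_*$ be the largest norm of a submatrix obtained by fixing either the row label or the column label. We claim that
\begin{equation}\label{eq:had}
\big\|\big(E_{xx'}B_{\mathsf r(x)\mathsf c(x')}\big)_{x,x'}\big\|\le C\big(\sqrt{\rho\ell_n}\,\|E\|_*+\ell_n\|E\|\big).
\end{equation}
The matrix on the left is $\sum_i\xi_iD_i^{\mathsf r}ED_i^{\mathsf c}$, where $D_i^{\mathsf r}=\diag(U_{i\mathsf r(x)})_x$ and $D_i^{\mathsf c}$ is defined likewise. Each summand has norm at most $K^2\|E\|/n$. The first variance matrix is dominated by $(\rho K^2/n)\sum_iD_i^{\mathsf r}EE^\top D_i^{\mathsf r}$. This sum is the block-diagonal part of $EE^\top$ with respect to the row label, so its norm is at most $\|E\|_*^2$. The second variance matrix is handled in the same way. Lemma~\ref{lem:std}(a) proves \eqref{eq:had}.

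Apply \eqref{eq:had} to $E=B_1\otimes B_3$ and $B_2$, with row label $c$ and column label $b$. Here $\|E\|\le1$. Also $\|E\|_*\le C\sqrt\rho$, because the rows of $B_1$ and $B_3$ have norm at most $C\sqrt\rho$. Thus the matrix $E'$ with entries $(B_1)_{ab}(B_2)_{bc}(B_3)_{cd}$ satisfies
\[
\|E'\|\le C(\rho\sqrt{\ell_n}+\ell_n)\le C\rho^2.
\]

Now give $E'$ row label $a$ and column label $d$. For fixed $a$, the submatrix has norm at most
\[
\max_b|(B_1)_{ab}|\ \|B_2^2\circ B_3^2\|^{1/2}\le C\sqrt{\rho\ell_n}\,\|P_2\circ P_3\|^{1/2}\le C\rho\sqrt{\rho\ell_n},
\]
by the Schur product theorem. Fixing $d$ is symmetric. A second use of \eqref{eq:had}, with $B_4$, gives $\|\mathcal M\|\le C\rho^2\ell_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sos}]
Let $\Phi(p)=\max_{\pE\in\mathcal L}\pE p$, which is sublinear. Put $\Zs=\diag(z)$, $\Pi_{ij}=u_i^\top\Zs u_j$ and $\vartheta=K^2s/n$. Modulo \eqref{eq:axioms},
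\[
\Pi_{ii}=\sum_lU_{il}^2z_l^2,\qquad \vartheta-\Pi_{ii}=\sum_l(K^2/n-U_{il}^2)z_l^2,\qquad 1-z_l^2=(1-z_l)^2 .
\]
Therefore, whenever $\deg p\le2$,
\begin{equation}\label{eq:sosdiag}
0\le\pE\,\Pi_{ii}p^2\le\vartheta\,\pE p^2,\qquad \pE z_l^2p^2\le\pE p^2 .
\end{equation}
We use the Cauchy--Schwarz inequality for $\pE$ only on vectors of polynomials of degree at most three.

Since $\sum_i(u_i^\top w)^2=\|w\|^2$, symmetrization gives $\E N(\1_R)\le\rho+2\E\Phi(w^\top Bw)$. For every $\pE$,
\[
(\pE w^\top Bw)^2=(\pE\ip w{\Zs Bw})^2\le\pE\|\Zs Bw\|^2=\pE\sum_{i,j}\xi_i\xi_j(u_i^\top w)\Pi_{ij}(u_j^\top w).
\]
The terms with $i=j$ contribute at most $\vartheta$, by \eqref{eq:sosdiag}. Decoupling replaces the other terms by $4w^\top B\Zs B'w$. Furthermore,
\[
\pE\,w^\top B\Zs B'w=\pE\ip{ww^\top}{\Zs B\Zs B'\Zs}\le(\pE\mathcal W)^{1/2},\qquad \mathcal W=\|\Zs B\Zs B'\Zs\|_F^2 .
\]
Jensen's inequality now yields
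\begin{equation}\label{eq:EN}
\E N(\1_R)\le\rho+2\big\{\vartheta+4(\E\Phi(\mathcal W))^{1/2}\big\}^{1/2}.
\end{equation}

Modulo \eqref{eq:axioms},
\[
\mathcal W=\sum_{i,i',j,j'}\xi_i\xi_{i'}\xi'_j\xi'_{j'}\,\Pi_{ij}\Pi_{jj'}\Pi_{j'i'}\Pi_{i'i}.
\]
By \eqref{eq:sosdiag} and $B'^2\preceq P'$, the terms with $i=i'$ contribute
\[
\pE\sum_i\xi_i^2\Pi_{ii}\|\Zs B'\Zs u_i\|^2\le\vartheta\,\pE\tr(P\Zs P'\Zs)=\vartheta\,\pE z^\top(P\circ P')z\le\vartheta s\|P\circ P'\| .
\]
The terms with $j=j'$ obey the same bound. The terms with both equalities are nonnegative multiples of $\Pi_{ii}\Pi_{jj}\Pi_{ij}^2$, which is a sum of squares of cubics modulo \eqref{eq:axioms}. Inclusion--exclusion subtracts them, so they may be dropped.

Two uses of Lemma~\ref{lem:std}(d) replace the terms with $i\ne i'$ and $j\ne j'$ by
\[
16\tr(B_1\Zs B_2\Zs B_3\Zs B_4\Zs)=16\,(z\otimes z)^\top\mathcal M(z\otimes z).
\]
Since $\pE\|z\otimes z\|^2=s^2$, Lemma~\ref{lem:cycle} gives
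\[
\E\Phi(\mathcal W)\le C(\vartheta s\rho^2+s^2\rho^2\ell_n)\le Cs^2\rho^2\ell_n .
\]
Insert this in \eqref{eq:EN} and note that $\vartheta\log n=s\ell_n\le s\rho\sqrt{\ell_n}$. This proves the bound in expectation.

Finally, Lagrange's identity gives $0\le\pE(u_i^\top w)^2\le\pE\,\Pi_{ii}\|w\|^2\le\vartheta$. Lemma~\ref{lem:std}(c) completes the proof when $s\rho\sqrt{\ell_n}\le1$. Otherwise the claim follows from $N(\1_R)\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Throughout, $n$ is large enough that $L$ exceeds any given constant. Put
\[
\Delta_*^2=\eta^{-3}(sV+\|b\|^2).
\]
There are at most $CL^7$ rounds, and $n\ge\eta^{-3}$. The proof uses fewer than $n^2$ typical events, and we work on their intersection. The conditional probability bounds below do not rely on the other events.

\subsection*{Error scales and global events}

Let $\rho(h)=(V/h^2)^{2/3}$. By \eqref{eq:V},
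\[
\Pbb(|\varepsilon_1|>h)\le\max\{\rho(h),\rho_*\}\qquad(h>0).
\]
Let $h_0$ be the smallest power of two with $\rho(h_0)\le\eta$. Put $h_j=2^jh_0$, and let $J\ge0$ be the first index with $\rho(h_J)\le\rho_*$. Write
\[
\rho_j=\max\{\rho(h_j),\rho_*\}\le\eta,\qquad R_j=\{i:|\varepsilon_i|>h_j\}.
\]
Assumption~\ref{as:sig} gives $\rho_*\ge L/\sqrt n$. Hence $J+2\le CL$.

Unconditionally, each batch $I$ contains the rows independently, with a common probability in $[\pi/2,\pi]$. The set $I_{\rm all}$ of rows ever used contains them independently with probability at most $CL^{-4}$. Also $K^2t\log^4n/n\le\eta$. Lemma~\ref{lem:rows}, Proposition~\ref{prop:sos}, and the inequalities of Hoeffding and Chernoff make the following events typical:
\begin{gather}
\|U_I\|_{[t]}^2\le C\pi,\qquad \|U_{I_{\rm all}}\|_{[t]}^2\le CL^{-4},\qquad \|U_{R_0}\|_{[t]}^2\le C\eta,\label{eq:g1}\\
\|U_I^\top\1\|_\infty\le C\sqrt{\log n},\qquad |I|\ge\pi n/4,\qquad |R_j|\le2\rho_jn,\label{eq:g2}\\
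N(\1_{R_J})\le C\sqrt{L\eta}\le\pi^3 .\label{eq:g3}
\end{gather}
The first bound in \eqref{eq:g2} uses $U^\top\1=0$.

\subsection*{One round}

Condition on all earlier rounds. Then $x$ and $F$ are fixed, and the errors in $F$ are i.i.d.\ with their original law. Put $\delta=\gamma-x$ and $\mu=U\delta+b$, so that $r=\mu+\varepsilon$. In the next four lemmas we assume
\begin{equation}\label{eq:inv}
\Delta\ge\Delta_*,\qquad \|\delta\|\le\Delta,\qquad \|\delta\|_1\le3\sqrt s\,\Delta .
\end{equation}
With $e_0=\sqrt{\eta/s}\,\Delta$, the definitions give
\begin{equation}\label{eq:e0}
L\sqrt V\le Lh_0\le e_0,\qquad L\Delta/\sqrt n\le e_0,\qquad \lambda=\pi^{-7}e_0^2,\qquad \|b\|\le\sqrt\eta\,\Delta .
\end{equation}
All of $h_0,\dots,h_J$ lie in the grid of Stage 1, because $h_J\le2\sqrt V\rho_*^{-3/4}$ and $\sqrt V\le\Delta\le n^A$.

Call $\delta'$ a \emph{restriction} of $\delta$ if it is obtained by setting some coordinates to zero. By \eqref{eq:shell} and \eqref{eq:g1}, every restriction and every batch satisfy
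\begin{equation}\label{eq:sizes}
\|\mu\|\le2\Delta,\qquad \|U_I\delta'\|+\|\mu_I\|\le C\sqrt\pi\,\Delta,\qquad \|\mu_{R_0}\|\le C\sqrt\eta\,\Delta .
\end{equation}

\begin{lemma}[Validation]\label{lem:val}
Every candidate $d$ satisfies $|\widehat c(d)-\ip d\delta|\le\beta\Delta/4$.
\end{lemma}

\begin{proof}
Condition also on Stage 1, and let $F'$ be the set from which $I_4$ is drawn. We have $\|\mu\|_\infty\le3K\sqrt{s/n}\,\Delta+\|b\|\le H/2$ and $h_0\le H/2$. Hence
\[
\widetilde\mu_i=\E\{\psi_H(\mu_i+\varepsilon_i)-\psi_H(\varepsilon_i)\}
\quad\text{satisfies}\quad|\widetilde\mu_i-\mu_i|\le\eta|\mu_i| .
\]
The weights $v_i-\bar v$ sum to zero and have norm at most one. Given $I_4$, Hoeffding's inequality therefore places $\widehat c(d)$ within $CH\sqrt{\log n}/\pi$ of $\pi^{-1}\sum_{I_4}(v_i-\bar v)\widetilde\mu_i$.

By \eqref{eq:g2}, $|I_4|^{1/2}|\bar v|\le C\{t\log n/(\pi n)\}^{1/2}\le\eta$. Dropping $\bar v$ and replacing $\widetilde\mu$ by $\mu$ thus costs at most $C\eta\Delta/\pi$. Hoeffding's inequality for the sampling of $I_4$ places $\pi^{-1}\sum_{I_4}v_i\mu_i$ within $CH\sqrt{\log n}/\pi$ of $\sum_{F'}v_i\mu_i$. Finally,
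\[
\Big|\sum_{i\in F'}v_i\mu_i-\ip d\delta\Big|\le\|U_{I_{\rm all}}d\|\,\|U_{I_{\rm all}}\delta\|+\|b\|\le CL^{-4}\Delta .
\]
The total error is at most $CL^{-4}\Delta\le\beta\Delta/4$.
\end{proof}

Split the identity function into the nondecreasing $1$-Lipschitz functions
\[
\phi_{-1}=\psi_{4h_0},\qquad \phi_j=\psi_{8h_j}-\psi_{4h_j}\ \ (0\le j<J),\qquad \phi_J=\mathrm{id}-\psi_{4h_J}.
\]
For $i\in F$, define
\[
\bar\phi_{ji}=\E\{\phi_j(\mu_i+\varepsilon_i)-\phi_j(\varepsilon_i)\},\qquad
\bar a_j=\pi\sum_{i\in F}\bar\phi_{ji}u_i .
\]
The increments are bounded, so these expectations exist. We have $\sum_j\bar\phi_{ji}=\mu_i$, $|\bar\phi_{ji}|\le|\mu_i|$ and $\|\bar a_j\|\le2\pi\Delta$. For $j\ge0$, the function $\phi_j$ vanishes on $[-4h_j,4h_j]$, so
\begin{equation}\label{eq:smallrow}
|\bar\phi_{ji}|\le\eta|\mu_i|\qquad\text{whenever }|\mu_i|\le3h_j .
\end{equation}
Hoeffding's inequality for the batch assignment gives, for all $j$ and $0\le k\le3$,
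\begin{equation}\label{eq:batch}
\Big\|\sum_{i\in I_k}\bar\phi_{ji}u_i-\bar a_j\Big\|_\infty\le CK\Delta\sqrt{\log n/n}\le e_0/2 .
\end{equation}

For $j<J$ we have $|\E\phi_j(\varepsilon_i)|\le4h_0$. This is clear for $j=-1$, and for $j\ge0$ the mean is at most $4h_j\rho_j\le4\sqrt V$ in absolute value. Let $\bar a_j^{(k)}$ be the mean of $U_{I_k}^\top\phi_j(r_{I_k})$ given the batches. By \eqref{eq:g2}, \eqref{eq:e0} and \eqref{eq:batch},
\begin{equation}\label{eq:condmean}
\|\bar a_j^{(k)}-\bar a_j\|_\infty\le e_0\qquad(j<J).
\end{equation}

Call a vector $g$ \emph{useful} if
\[
\ip g\delta\ge c\pi\Delta^2/L^2\qquad\text{and}\qquad\|g\|_{[t]}\le C\pi\Delta .
\]

\begin{lemma}[Trimming]\label{lem:trim}
Let $0\le j\le J$, $h=h_j$ and $R=T\cap R_j$. Suppose that a restriction $\delta'$ satisfies $\ip{\bar a_j}{\delta'}\ge c\pi\Delta^2/L$, and that
\begin{equation}\label{eq:admissible}
\1_R\in\Omega,\qquad \sum_{i\in T}\omega_i(u_i^\top\delta')^2\le\pi^2\Delta^2\quad\text{for all }\omega\in\Omega .
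\end{equation}
Then $g(\Omega)$ is useful.
\end{lemma}

\begin{proof}
Put $E=\sum_{i\in T}(1-\widehat\omega_i)\mu_i^2$. A row of $I_3\setminus T$ either lies in $R_j\subset R_0$ or has $|\mu_i|\le3h$. By \eqref{eq:sizes}, \eqref{eq:smallrow} and \eqref{eq:batch},
\[
\ip{\bar a_j}{\delta'}\le\sum_{i\in T}|\mu_i|\,|u_i^\top\delta'|+C\sqrt\eta\,\Delta^2 .
\]
Split this sum with the weights $1-\widehat\omega_i$ and $\widehat\omega_i$, and apply the Cauchy--Schwarz inequality to each part. This gives
\[
c\pi\Delta^2/L\le C\sqrt\pi\,\Delta\,(\sqrt E+\pi\Delta)+C\sqrt\eta\,\Delta^2 .
\]
Hence $E\ge c\pi\Delta^2/L^2$.

On $T\setminus R$ we have $|\varepsilon_i|\le h<|r_i|/2$, so $\mu_i/r_i\in[1/2,3/2]$. Let $v=(1-\widehat\omega)\circ r_T$. Since $\1_R$ is feasible in \eqref{eq:trim},
\[
\|v\|^2\le\sum_{i\in T}(1-\widehat\omega_i)r_i^2\le\sum_{i\in T\setminus R}r_i^2\le4\|\mu_{I_3}\|^2\le C\pi\Delta^2 .
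\]
Thus $g(\Omega)=U_T^\top v$ has $\|g(\Omega)\|_{[t]}\le\|U_{I_3}\|_{[t]}\|v\|\le C\pi\Delta$. Moreover,
\[
\ip{g(\Omega)}\delta=\ip v{\mu_T-b_T}\ge\tfrac23(E-\|\mu_R\|^2)-\|v\|(\|\mu_R\|+\|b\|)\ge c\pi\Delta^2/L^2 .\qedhere
\]
\end{proof}

The next lemma is the source of the exponent $4/3$.

\begin{lemma}[Intermediate scales]\label{lem:spec}
Let $0\le j<J$ and $\ip{\bar a_j}\delta\ge c\pi\Delta^2/L$. For $h=h_j$ and some grid value $\tau$, either $a^{(0)}\circ\1_G$ or $g(\Omega_1)$ is useful.
\end{lemma}

\begin{proof}
Drop the index $j$, condition on the batches, and put $\sigma^2=\rho h^2$. Since $j<J$, we have $\rho=\rho(h)\ge n^{-1/2}$. Therefore
\begin{equation}\label{eq:key}
\sqrt\rho\,\sigma^2=\rho^{3/2}h^2=V,\qquad h/\sqrt n\le\sqrt\rho\,\sigma .
\end{equation}
Write $a^{(k)}=\bar a^{(k)}+\xi^{(k)}$, where $\xi^{(k)}=\sum_{i\in I_k}\zeta_iu_i$. The $\zeta_i$ are independent and centered, with $|\zeta_i|\le8h$. The Lipschitz property of $\phi$ gives
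\[
\Var\zeta_i\le\E\min(\varepsilon_i^2,64h^2)\le64\int_0^h2x\rho(x)\,dx=192\sigma^2 .
\]
Bernstein's inequality and \eqref{eq:key} yield $\|\xi^{(k)}\|_\infty\le L\sigma$.

Choose the grid value $\tau$ in $[L\sigma+e_0,\,2(L\sigma+e_0))$. By \eqref{eq:e0}, \eqref{eq:condmean} and \eqref{eq:key},
\begin{equation}\label{eq:tau}
\|a^{(k)}-\bar a\|_\infty\le\tau,\qquad \sqrt\rho\,\tau^2\le8(L^2V+e_0^2)\le16e_0^2 .
\end{equation}

\emph{Large coordinates.} For $l\in G$ we have $|a^{(0)}_l-\bar a_l|\le|\bar a_l|/(L^2-1)$. Hence
\[
\|(a^{(0)}-\bar a)\circ\1_G\|\le C\pi\Delta/L^2.
\]
If $\ip{\bar a\circ\1_G}\delta\ge\ip{\bar a}\delta/2$, it follows that $a^{(0)}\circ\1_G$ is useful.

Suppose otherwise. Let $\delta'$ be the restriction of $\delta$ to
\[
S'=\{l\notin G:|\bar a_l|\ge\pi^2\Delta/\sqrt s\}.
\]
The other coordinates outside $G$ contribute at most $3\pi^2\Delta^2$ to $\ip{\bar a}\delta$. Thus $\ip{\bar a}{\delta'}\ge c\pi\Delta^2/L$. By Lemma~\ref{lem:trim}, it remains to verify \eqref{eq:admissible} for $\Omega_1$. Outside $G$, all entries of $\bar a$, $\bar a^{(k)}$ and $a^{(k)}$ are at most $2L^2\tau$ in absolute value.

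\emph{The noise in $M$.} Every row of $T$ has $|\varepsilon_i|>h$ or $|\mu_i|>h$. Thus $|T|\le2\rho n+4\Delta^2/h^2$. The largest column norm $\nu$ of $Y$ is at most $K\sqrt{|T|/n}$, and so
\[
\sigma\nu\le C\sqrt\rho\,(K\sigma+K\Delta/\sqrt n)\le C\sqrt\rho\,\tau .
\]

Let $k\in\{1,2\}$. The matrix $Y$ does not depend on the errors in $I_k$. For any vector $p$ with the same property,
\[
Y\diag(p\circ\xi^{(k)})Y^\top=\sum_{i\in I_k}\zeta_i\,Y\diag(p)D_iY^\top
\]
is conditionally a sum of independent centered matrices. Since $\|Y\|\le1$, each has norm at most $8hK\|p\|_\infty/\sqrt n\le8\sqrt\rho\,\tau\|p\|_\infty$. By \eqref{eq:pinch}, their variance matrix is dominated by
\[
C\sigma^2\,Y\diag(p)\Big(\sum_{i=1}^nD_iY^\top YD_i\Big)\diag(p)Y^\top\preceq C\sigma^2\nu^2\|p\|_\infty^2I .
\]
Lemma~\ref{lem:std}(a) gives
\begin{equation}\label{eq:compress}
\|Y\diag(p\circ\xi^{(k)})Y^\top\|\le C\sqrt\rho\,\tau\|p\|_\infty\log n .
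\end{equation}

Now decompose
\[
a^{(1)}\circ a^{(2)}=\bar a^{(1)}\circ\bar a^{(2)}+\bar a^{(2)}\circ\xi^{(1)}+a^{(1)}\circ\xi^{(2)} .
\]
Apply \eqref{eq:compress} with $p=\bar a^{(2)}\circ\1_{G^c}$ and $k=1$, and then with $p=a^{(1)}\circ\1_{G^c}$ and $k=2$. By \eqref{eq:tau}, the last two terms contribute at most $CL^3e_0^2$ to $M$ in norm. By \eqref{eq:condmean},
\[
\tfrac12\bar a_l^2-3e_0^2\le\bar a_l^{(1)}\bar a_l^{(2)}\le2\bar a_l^2+2e_0^2 .
\]
Since $\lambda=\pi^{-7}e_0^2$, the matrix $\bar M=Y\diag(\bar a)^2Y^\top$ satisfies
\begin{equation}\label{eq:sandwich}
\tfrac12\bar M\preceq M\preceq2\bar M+2\lambda I .
\end{equation}

\emph{The true outliers are admissible.} Let $\bar D=\diag(\bar a\circ\1_{G^c})$, which does not depend on the errors in $I_3$. By Lemma~\ref{lem:std}(b),
\[
\|\bar M_{RR}\|\le\Big\|\sum_{i\in I_3\cap R_j}\bar Du_iu_i^\top\bar D\Big\|
\le C\Big(\rho L^4\tau^2+\frac{K^2\|\bar a\|^2\log n}n\Big)\le CL^4e_0^2\le\lambda .
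\]
Hence $\|M_{RR}\|\le4\lambda$ by \eqref{eq:sandwich}. This says that $\1_R\in\Omega_1$.

\emph{Admissible weights discard little signal.} For $\omega\in\Omega_1$, \eqref{eq:sandwich} gives
\[
\|\diag(\omega)^{1/2}Y\diag(\bar a)\|^2\le8\lambda.
\]
Since $U_T\delta'=Y\delta'$,
\[
\sum_{i\in T}\omega_i(u_i^\top\delta')^2\le8\lambda\sum_{l\in S'}\frac{\delta_l^2}{\bar a_l^2}\le\frac{8\lambda s}{\pi^4}=8\pi^3\Delta^2\le\pi^2\Delta^2 .\qedhere
\]
\end{proof}

\begin{lemma}[A good candidate exists]\label{lem:cand}
If $\|\delta\|\ge\Delta/4$, then some candidate satisfies $\ip d\delta\ge\beta\Delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:shell} and \eqref{eq:g1},
\[
\sum_{j=-1}^J\ip{\bar a_j}\delta=\pi\ip{\mu_F}{U_F\delta}\ge\pi\big(\|\delta\|^2-\|U_{I_{\rm all}}\delta\|^2-\|b\|\Delta\big)\ge\pi\Delta^2/20 .
\]
Thus $\ip{\bar a_j}\delta\ge c\pi\Delta^2/L$ for some $j$. In each of three cases we find a useful vector.

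If $j=-1$, take $g=U_{I_0}^\top\psi_{4h_0}(r_{I_0})$. Hoeffding's inequality and \eqref{eq:condmean} give
\[
\|g-\bar a_{-1}\|_\infty\le e_0+Ch_0\sqrt{\log n}\le2e_0.
\]
Hence $\ip g\delta\ge\ip{\bar a_{-1}}\delta-6\sqrt\eta\,\Delta^2$ and $\|g\|_{[t]}\le2\pi\Delta+2\sqrt t\,e_0\le C\pi\Delta$. So $g$ is useful.

If $0\le j<J$, apply Lemma~\ref{lem:spec}.

If $j=J$, apply Lemma~\ref{lem:trim} with $\delta'=\delta$ and $\Omega=\Omega_2$. The first condition in \eqref{eq:admissible} follows from \eqref{eq:g3}. For the second, \eqref{eq:sound} and \eqref{eq:shell} bound the sum by $16\pi^3\Delta^2$.

Finally, a useful $g$ satisfies $\|g-\Ht_tg\|_\infty\le\|g\|_{[t]}/\sqrt t$. Therefore
\[
\frac{\ip{\Ht_tg}\delta}{\|\Ht_tg\|}\ge\frac{c\Delta}{L^2}-\frac{3\sqrt s\,\Delta}{\sqrt t}\ge\frac{c\Delta}{L^2}-\frac{3\Delta}{L^3}\ge\beta\Delta .\qedhere
\]
\end{proof}

\subsection*{Completion of the proof}

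Consider an epoch with $\Delta\ge\Delta_*$ and $\|x_0-\gamma\|\le\Delta$. Since $x_0-\gamma$ is $2s$-sparse, $\gamma\in\mathcal B$. Hence $\|\delta\|_1\le2\sqrt{2s}\,\Delta\le3\sqrt s\,\Delta$ in every round.

By Lemma~\ref{lem:val}, an accepted direction has $\ip d\delta\ge\beta\Delta/2$. Projection onto $\mathcal B$ does not increase the distance to $\gamma$, so each accepted step reduces $\|\delta\|^2$ by at least $\beta^2\Delta^2/4$. In particular, \eqref{eq:inv} persists.

By Lemmas~\ref{lem:val} and \ref{lem:cand}, a step is accepted whenever $\|\delta\|\ge\Delta/4$. The epoch therefore ends with $\|x-\gamma\|\le\Delta/4$. Since $\Ht_sx$ is a nearest $s$-sparse vector to $x$,
\[
\|\Ht_sx-\gamma\|\le2\|x-\gamma\|\le\Delta/2 .
\]

Initially $\|\gamma\|\le n^A$. By induction, the center is within $\Delta_*$ of $\gamma$ when the radius is first below $\Delta_*$. Every later epoch moves the center by at most $2\Delta$, whatever its candidates are, because $\|\Ht_sx-x_0\|\le2\|x-x_0\|$. These movements sum to at most $4\Delta_*$. Thus
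\[
\|\widehat y-y^*\|\le5\Delta_*+\|b\|\le6\Delta_* ,
\]
which proves the theorem. \qed

\section{Proofs of the optimality results}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
We use a weighted form of iterative hard thresholding \citep[Chapter 6]{FR}. Let $R=\{i:|\varepsilon_i|>h\}$. For small $c$, Lemma~\ref{lem:rows} typically gives $\|U_R\|_{[2s]}\le1/12$. Centering and Hoeffding's inequality typically give $\|U^\top\psi_h(\varepsilon)\|_{[2s]}\le Ch\sqrt{s\log n}$.

Given $x$, put $r=y-Ux$ and $o=r-\psi_h(r)$. Choose $\omega\in\{0,1\}^n$ by exhaustive search to minimize $\|(1-\omega)\circ o\|$, subject to $\|\diag(\omega)U\|_{[2s]}\le1/12$. Set
\[
x^+=\Ht_s\{U^\top(y-\omega\circ o)\}.
\]

Let $\mu=y^*-Ux$ and $o^*=\varepsilon-\psi_h(\varepsilon)$. The vector $o^*$ is supported on $R$, and $\|o-o^*\|\le\|\mu\|$. Feasibility of $\1_R$ gives $\|(1-\omega)\circ o\|\le\|o_{R^c}\|\le\|\mu\|$. The identity
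\[
o^*-\omega\circ o=\1_R\circ\{o^*-o+(1-\omega)\circ o\}-\omega\circ\1_{R^c}\circ o
\]
then yields $\|U^\top(o^*-\omega\circ o)\|_{[2s]}\le\|\mu\|/4$.

For every $p$, we have $\|\Ht_s(\gamma+p)-\gamma\|\le2\|p\|_{[2s]}$, as is seen by restricting to the union of the two supports. Consequently
\[
\|x^+-\gamma\|\le\tfrac12\|x-\gamma\|+3\|b\|+Ch\sqrt{s\log n}.
\]
Iterating $\lceil A\log_2n\rceil$ times from zero proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants may depend on $f$ and $\epsilon$.

\emph{The two laws.} Identify the isometries from $\R^m$ onto $\1^\perp$ with the orthogonal group $O(m)$. Under $\Pbb_0$, let $U$ have Haar distribution and let $y^*=0$. To define $\Pbb_1$, put
\[
k=\big\lceil n^{3/4+\epsilon}/\sqrt s\,\big\rceil\le\sqrt n,\qquad h=\big(s/n^{1/2+3\epsilon}\big)^{1/\alpha}\ge1 .
\]
Give $y^*$ a uniformly random support of size $k$, with independent entries uniform on $[-2h,-h]\cup[h,2h]$. Let $v$ be its normalized projection onto $\1^\perp$. Independently, let $S\subset\{1,\dots,m\}$ be a uniformly random set of size $s$, and let $w$ be uniform on the unit sphere of $\R^S$. Draw $U$ from Haar measure conditioned on $Uw=v$.

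We have $kh^2\le\|y^*\|^2\le4kh^2$ and $kh^2\ge\mathcal E$. The projection of $y^*$ onto $\1^\perp$ is $s$-sparse in $U$, so
\[
\|b\|^2\le(\1^\top y^*)^2/n\le(k/n)\|y^*\|^2.
\]
This proves (ii).

Under $\Pbb_1$, the matrix $U$ is $vw^\top$ plus a Haar isometry between two spaces of dimension $n-2$. By concentration on the sphere, the entries of that isometry are typically $O(\sqrt{\log n/n})$, as are those of $U$ under $\Pbb_0$. Also $\|v\|_\infty\le C/\sqrt k$, and typically $\|w\|_\infty\le C\sqrt{\log n/s}$. Since $ks\ge n$, (i) follows.

\emph{The low-degree likelihood ratio.} Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ on $S^{m-1}$, of dimension $d_\ell\le n^\ell$. Let $P_\ell$ be the corresponding Gegenbauer polynomial with $P_\ell(1)=1$. We use three standard facts \citep{AH}. The reproducing kernel of $\mathcal H_\ell$ is $d_\ell P_\ell(\ip\cdot\cdot)$. The leading coefficient of $P_\ell$ is
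\[
c_\ell=\prod_{j=0}^{\ell-1}\frac{m-2+2j}{m-2+j}\le2^\ell .
\]
Finally, $P_\ell(x)=\E(x+\mathrm i\sqrt{1-x^2}\,\theta_1)^\ell$ for $\theta$ uniform on $S^{m-2}$. The last formula and Minkowski's inequality give
\begin{equation}\label{eq:gegen}
|P_\ell(x)|\le\big(|x|+C\sqrt{\ell/n}\big)^\ell .
\end{equation}

For $\ell>D$, the representation $\mathcal H_\ell$ occurs in no tensor power of $\R^m$ of order at most $D$. Indeed, a planar rotation acts on $\mathcal H_\ell$ with frequency $\ell$, and on those powers only with frequencies at most $D$. A polynomial $F(U)$ of degree at most $D$ is therefore orthogonal to $g(Uw)$ for every such $g\in\mathcal H_\ell$. It follows that
\[
\E\{F(U)\mid Uw=v\}=\E_{\rm Haar}\Big\{F(U)\sum_{\ell\le D}d_\ell P_\ell(\ip{Uw}v)\Big\}.
\]
Hence every statistic in (iii) satisfies $\E_1F=\E_0F\Lambda$, where
\[
\Lambda(U,y)=\E_{y^*,w}\Big\{\prod_{i=1}^n\frac{f(y_i-y_i^*)}{f(y_i)}\sum_{\ell\le D}d_\ell P_\ell(\ip{Uw}v)\Big\},\qquad \E_0\Lambda=1 .
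\]

Let primes denote an independent copy of $(y^*,v,S,w)$. Schur orthogonality gives
\[
\E_{\rm Haar}P_\ell(\ip{Uw}v)P_{\ell'}(\ip{Uw'}{v'})=\1\{\ell=\ell'\}\,d_\ell^{-1}P_\ell(\ip v{v'})P_\ell(\ip w{w'}).
\]
Therefore
\begin{equation}\label{eq:second}
\E_0\Lambda^2=\sum_{\ell\le D}d_\ell\ \E\{\Gamma P_\ell(\ip v{v'})\}\ \E P_\ell(\ip w{w'}),
\end{equation}
where
\[
\Gamma=\prod_{i=1}^n\int\frac{f(x-y_i^*)f(x-y_i^{*\prime})}{f(x)}\,dx\ge0 .
\]

\emph{The response factor.} Let $B$ be the size of the intersection of the supports of $y^*$ and $y^{*\prime}$. Let $f_1$ be the density of an error plus an independent nonzero entry of $y^*$. Given the two supports, $\Gamma$ has mean $\chi^B$, where $\chi=\int f_1^2/f$.

For $|x|\le4h$ we have $f_1(x)\le1/(2h)$ and $f(x)\ge ch^{-1-\alpha}$. For $|x|>4h$ we have $f_1(x)\le Cf(x)$. Hence $\chi\le Ch^\alpha$ and $\chi k^2/n\le Cn^{-\epsilon}$. A hypergeometric variable is dominated in convex order by the corresponding binomial variable \citep{Hoeffding}. Thus
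\[
\E(\mathrm e\chi)^B\le\exp(\mathrm e\chi k^2/n)\le1+Cn^{-\epsilon}.
\]
This bounds the term $\ell=0$ of \eqref{eq:second}.

Because $k^2\le n$, centering changes $\ip{y^*}{y^{*\prime}}$ by at most $4h^2$. It follows that $|\ip v{v'}|\le8(B+1)/k$. For $\ell\ge1$, \eqref{eq:gegen} now gives
\[
|P_\ell(\ip v{v'})|\le\{C(B+\ell)/k\}^\ell\le(C\ell/k)^\ell\,\mathrm e^B .
\]
Consequently
\begin{equation}\label{eq:vside}
|\E\{\Gamma P_\ell(\ip v{v'})\}|\le2(C\ell/k)^\ell .
\end{equation}

\emph{The coefficient factor.} For odd $\ell$, $\E P_\ell(\ip w{w'})=0$ by symmetry. Let $\ell=2r$, and let $\mathcal P$ be the orthogonal projection onto symmetric traceless tensors. The function $x\mapsto\ip{\mathcal Pw^{\otimes\ell}}{x^{\otimes\ell}}$ is a zonal harmonic whose restriction to the sphere is monic in $\ip wx$. It therefore equals $P_\ell(\ip wx)/c_\ell$ there, and
\[
\E P_\ell(\ip w{w'})=c_\ell\,\|\mathcal P\,\E w^{\otimes\ell}\|_F^2 .
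\]

Put $\Zs=\diag(\1_S)$. Then
\[
\E(w^{\otimes2r}\mid S)=\frac{(2r-1)!!}{s(s+2)\cdots(s+2r-2)}\ \mathrm{Sym}(\Zs^{\otimes r}).
\]
The projection $\mathcal P$ annihilates every tensor with an identity factor, so we may replace $\Zs$ by $\Zs-(s/m)I$. Since $\mathcal P$ and symmetrization are contractions,
\[
0\le\E P_{2r}(\ip w{w'})\le4^r\Big(\frac{2r}s\Big)^{2r}\E\Big(|S\cap S'|-\frac{s^2}m\Big)^r .
\]
By the convex ordering above and Bernstein's inequality, the last moment is at most
\[
\big(C\sqrt{rs^2/m}+Cr\big)^r\le(Crs/\sqrt n)^r,
\]
where we used $s\ge\sqrt n$. Thus
\begin{equation}\label{eq:wside}
0\le\E P_\ell(\ip w{w'})\le\big(C\ell^{3/2}s^{-1/2}n^{-1/4}\big)^\ell .
\end{equation}

\emph{Conclusion.} Combining \eqref{eq:second}, \eqref{eq:vside} and \eqref{eq:wside},
\[
\E_0\Lambda^2-1\le Cn^{-\epsilon}+2\sum_{\ell=2}^D\Big(\frac{CD^{5/2}n^{3/4}}{k\sqrt s}\Big)^\ell
\le Cn^{-\epsilon}+2\sum_{\ell\ge2}(Cn^{-\epsilon/6})^\ell\le Cn^{-\epsilon/3}.
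\]
The Cauchy--Schwarz inequality gives (iii).

For (iv), we may assume that $F=\|\widehat y\|^2$ lies in $L^2(\Pbb_0)$. Then (iii) gives
\[
\E_1\|\widehat y\|^2\le\tfrac32(\E_0\|\widehat y\|^4)^{1/2}
\]
for large $n$. Under $\Pbb_1$ we have $\mathcal E\le2\|\widehat y\|^2+2\|\widehat y-y^*\|^2$. Taking expectations, and recalling that $y^*=0$ under $\Pbb_0$, proves (iv).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Atkinson and Han(2012)]{AH}
Atkinson, K. and Han, W. (2012). \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer.

\bibitem[Barak et~al.(2012)]{Barak}
Barak, B., Brand\~ao, F., Harrow, A., Kelner, J., Steurer, D. and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. \emph{STOC}.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

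\bibitem[Buhai et~al.(2025)]{Buhai}
Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P. K. (2025). The quasi-polynomial low-degree conjecture is false. \emph{FOCS}.

\bibitem[Chen and d'Orsi(2022)]{ChenDOrsi}
Chen, H. and d'Orsi, T. (2022). On the well-spread property and its relation to linear regression. arXiv:2206.08092.

\bibitem[Chen and De(2019)]{ChenDe}
Chen, X. and De, A. (2019). Reconstruction under outliers for Fourier-sparse functions. arXiv:1907.04274.

\bibitem[Compton and Schramm(2026)]{ComptonSchramm}
Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

\bibitem[Diakonikolas et~al.(2025)]{DHPT}
Diakonikolas, I., Hopkins, S. B., Pensia, A. and Tiegel, S. (2025). SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203.

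\bibitem[Diakonikolas et~al.(2016)]{DKK}
Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. \emph{FOCS}.

\bibitem[Donoho and Johnstone(1994)]{DJ}
Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.

\bibitem[Donoho and Stark(1989)]{DonohoStark}
Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49, 906--931.

\bibitem[d'Orsi et~al.(2021)]{dOrsi}
d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.

\bibitem[Feng et~al.(2026)]{FWZ}
Feng, L., Wang, X. and Zhou, L. (2026). Rank-based sparse regression in principal components space under measurement error. arXiv:2604.04807.

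\bibitem[Foucart and Rauhut(2013)]{FR}
Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.

\bibitem[Gr\"otschel et~al.(1988)]{GLS}
Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Hopkins et~al.(2016)]{HSSS}
Hopkins, S. B., Schramm, T., Shi, J. and Steurer, D. (2016). Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. \emph{STOC}.

\bibitem[Kunisky et~al.(2019)]{KWB}
Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

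\bibitem[Lang and Zou(2020)]{LangZou}
Lang, W. and Zou, H. (2020). A simple method to improve principal components regression. \emph{Stat} 9, e288.

\bibitem[Li(2013)]{Li}
Li, X. (2013). Compressed sensing and matrix completion with constant proportion of corruptions. \emph{Constr. Approx.} 37, 73--99.

\bibitem[Mao and Wein(2021)]{MaoWein}
Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

\bibitem[Pope et~al.(2012)]{Pope}
Pope, G., Bracher, A. and Studer, C. (2012). Probabilistic recovery guarantees for sparsely corrupted signals. arXiv:1203.6001.

\bibitem[Rudelson and Vershynin(2008)]{RV}
Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 1025--1045.

\bibitem[Silin and Fan(2022)]{SilinFan}
Silin, I. and Fan, J. (2022). Canonical thresholding for nonsparse high-dimensional linear regression. \emph{Ann. Statist.} 50, 460--486.

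\bibitem[Song and Zou(2026)]{SongZou}
Song and Zou (2026). Work on $\ell_1$-penalized principal-components regression with contaminated predictors, cited as described in \citet{FWZ}.

\bibitem[Sun et~al.(2020)]{SZF}
Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115, 254--265.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Wang et~al.(2020)]{Wang}
Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 115, 1700--1714.

\bibitem[Zadik et~al.(2022)]{Zadik}
Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}.

\end{thebibliography}

\end{document}
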